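\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Simpler Proof of Minimax Optimal Average Regret for Lipschitz Continuous Multivariate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of a theorem of Gokcesu and Gokcesu: their bisection algorithm minimizes an $L$-Lipschitz function on the $n$-dimensional unit cube with average regret $O(L\sqrt{n}T^{-\frac1n})$ after $T$ queries, and this order is minimax optimal.
The upper bound rests on one observation. The center of a box lies in both of its halves, so every past query can be given its own box in the current partition.
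This replaces both the counting of boxes by depth and the packing argument of earlier analyses.
It gives the explicit bound $2^{1+\frac1n}L\sqrt{n}T^{-\frac1n}$ for all $n$ and $T$, including the case $n=1$, which the original analysis does not cover. We also prove the matching lower bound in full, with the constant $\frac{1}{2e}$.
\end{abstract}

\section{Introduction}

Global optimization asks for the minimum of a function that is known only through its values at chosen query points. Without convexity, some other regularity must tie the unobserved values to the observed ones, and the usual choice is Lipschitz continuity. Two families of methods exploit it:
\begin{itemize}
	\item the Piyavskii--Shubert algorithm, which queries a minimizer of a lower envelope of the objective \cite{piyavskii,shubert};
	\item partition methods, which keep one lower bound per cell and refine the most promising cell \cite{perevozchikov,munos}.
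\end{itemize}

Most analyses concern the simple regret, i.e., the error of the best query. Its worst-case theory goes back to Sukharev \cite{sukharev}. Bounds that adapt to the objective are given in \cite{malherbe,bouttier,bachoc}.

The average regret is more demanding, since it charges every query. For univariate functions, bounds of order $L\log(T)/T$ were shown in \cite{gg21,gg22a}. For dimension $n>1$, Gokcesu and Gokcesu \cite{gg22} designed a bisection algorithm with average regret $O(L\sqrt{n}T^{-\frac1n})$ and showed that this order is minimax optimal. We know of two ways to prove an upper bound of this order.
\begin{itemize}
	\item \emph{Counting by depth.} In \cite{gg22}, each query is charged to the box of which it is the center. The total charge is maximized over all search trees, and the worst tree is summed level by level. The same count is used for H\"older functions in \cite{gg23}.
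	\item \emph{Packing.} Ozaki and Liu \cite{ozaki} recently obtained the same order, in every dimension, for the Piyavskii--Shubert algorithm. They show that any two queries are separated in proportion to their regrets, and surround the queries with disjoint cubes. A comparison of volumes bounds the sum of the $n$-th powers of the regrets, and H\"older's inequality finishes the proof. They treat $n=1$ separately by sorting the queries.
\end{itemize}

We prove the theorem of \cite{gg22}, for its unmodified algorithm, with neither depths nor packings. We charge each query to a box of the \emph{final} partition. A short induction with no computation (Lemma~\ref{lem:own}) shows that no box needs to be charged twice, and the bound then follows in one line, in all dimensions at once.

This charging scheme is our contribution; we have not seen it in earlier regret analyses. The other ingredients are known. Lemma~\ref{lem:box} is the standard optimism argument \cite{perevozchikov,munos}, which \cite{gg22} states for the center of a box. Summing $n$-th powers of the regrets is as in \cite{ozaki}. The lower bound is the classical covering argument \cite{sukharev}, also used in \cite{gg22}. We prove all of these below and assume no result from these papers.

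\section{Preliminaries}

\subsection{Problem definition}

Let $n\geq1$, $L>0$ and $\Omega=[0,1]^n$, and let $\norm{\cdot}$ be the Euclidean norm.

\begin{definition}
	A function $f:\Omega\to\mathbb{R}$ is $L$-Lipschitz if
	\begin{align*}
		|f(x)-f(y)|\leq L\norm{x-y}\quad\text{for all }x,y\in\Omega.
	\end{align*}
\end{definition}

We write $x_*$ for a minimizer of such a function and $f_*=f(x_*)$. As in \cite{gg22}, an algorithm knows $L$ and chooses each query $x_t$ as a function of the earlier queries and their values.

\subsection{Simple Regret vs Average Regret}

Let $\Delta_t=f(x_t)-f_*\geq0$. After $T$ queries, the simple regret is $\min_{t\leq T}\Delta_t$ and the average regret is $r_T=\frac1T\sum_{t=1}^T\Delta_t$. Since $u\mapsto u^n$ is convex on $[0,\infty)$,
\begin{align}
	\min_{t\leq T}\Delta_t\leq r_T\leq\Big(\frac1T\sum_{t=1}^T\Delta_t^n\Big)^{\frac1n}.\label{eq:mean}
\end{align}
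Thus both regrets are of order $T^{-\frac1n}$ once $\sum_t\Delta_t^n$ is bounded.

\section{The Algorithm}

In this section, we restate the algorithm of \cite{gg22} in terms of boxes. Let $\theta=2^{\frac1n}$ and
\begin{align*}
	\Theta=[0,\theta^{n-1}]\times[0,\theta^{n-2}]\times\dots\times[0,1]\supseteq\Omega.
\end{align*}
A point of $\Theta$ is queried after clipping its coordinates at $1$. Clipping does not increase distances, so this extends $f$ to an $L$-Lipschitz function on $\Theta$ with the same minimum. We denote the extension by $f$ as well.

\begin{definition}
	A \emph{box} $B$ is a product of $n$ closed intervals. Its \emph{radius} $\rho(B)$ is the distance from its center to its corners. Its \emph{halves} are the two closed boxes obtained by bisecting its longest side.
\end{definition}

The algorithm keeps a list of boxes, which initially holds only $\Theta$. Round $t=1,2,\dots$ consists of the following steps.
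\begin{enumerate}
	\item Remove from the list a box $B_t$ of lowest score, breaking ties arbitrarily. In the first round, $B_1=\Theta$.
	\item Query the center $x_t$ of $B_t$.
	\item Add each half $H$ of $B_t$ to the list, with the score
	\begin{align*}
		s(H)=f(x_t)-L\rho(B_t).
	\end{align*}
\end{enumerate}
Let $\mathcal{P}_T$ be the list after round $T$. Its boxes cover $\Theta$, because each removed box is replaced by its two halves.

\begin{remark}
	In \cite{gg22}, a box is stored as its center and its vector $v$ of half side lengths, so that $\rho=\norm{v}$. Definition~2 there prints $\arg\min$ for the side to be cut. This is a misprint: both the text before it and the proof of Theorem~1 there cut the longest side.
\end{remark}

The shape of $\Theta$ is preserved by bisection. Its half side lengths are $\theta^{-1},\dots,\theta^{-n}$, so $\rho(\Theta)\leq\sqrt{n}/\theta$. Halving the largest of them gives $\theta^{-2},\dots,\theta^{-n-1}$, up to order, which is the same shape scaled by $1/\theta$. By induction,
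\begin{align}
	\rho(B_t)=\theta\rho(H)\quad\text{for each half $H$ of $B_t$}.\label{eq:half}
\end{align}
Since $\theta^n=2$, a bisection leaves the sum of $\rho^n$ over the list unchanged. Hence
\begin{align}
	\sum_{H\in\mathcal{P}_T}\rho(H)^n=\rho(\Theta)^n\leq(\sqrt{n}/\theta)^n.\label{eq:total}
\end{align}

\section{Average Regret Analysis}

\begin{lemma}\label{lem:box}
	For every round $t$ and every $x\in B_t$,
	\begin{align*}
		f(x)-f_*\leq2\theta L\rho(B_t).
	\end{align*}
	\begin{proof}
		For $t=1$, this holds because $\Theta$ has diameter $2\rho(\Theta)$. Let $t\geq2$. Each $H\in\mathcal{P}_{t-1}$ is a half of some $B_\tau$, and its points lie within $\rho(B_\tau)=\theta\rho(H)$ of $x_\tau$. By Lipschitz continuity,
		\begin{align*}
			s(H)\leq f(x)\leq s(H)+2\theta L\rho(H)\quad\text{for all }x\in H.
		\end{align*}
		Some listed box contains $x_*$, so the left inequality shows that the lowest score $s(B_t)$ is at most $f_*$. Now apply the right inequality to $H=B_t$.
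	\end{proof}
\end{lemma}

\begin{lemma}\label{lem:own}
	For every $T$, the queries $x_1,\dots,x_T$ can be assigned to distinct boxes $H_1,\dots,H_T\in\mathcal{P}_T$ with $x_t\in H_t$.
	\begin{proof}
		We use induction on $T$, with nothing to assign for $T=0$. Round $T$ changes the list only by replacing $B_T$ with its halves. At most one earlier query is assigned to $B_T$; if there is one, move it to a half that contains it. A half remains free, and we assign $x_T$ to it, since the center of a box lies in both halves.
	\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
	For all $n,T\geq1$ and every $L$-Lipschitz $f$, the algorithm satisfies
	\begin{align*}
		r_T\leq2^{1+\frac1n}L\sqrt{n}\,T^{-\frac1n}.
	\end{align*}
	\begin{proof}
		Take $H_1,\dots,H_T$ from Lemma~\ref{lem:own}. Each $H_t$ is a half of some $B_\tau$, which therefore contains $x_t$. Lemma~\ref{lem:box} and \eqref{eq:half} give $\Delta_t\leq2\theta^2L\rho(H_t)$. The boxes $H_t$ are distinct, so by \eqref{eq:total},
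		\begin{align*}
			\sum_{t=1}^T\Delta_t^n\leq(2\theta^2L)^n\sum_{H\in\mathcal{P}_T}\rho(H)^n\leq(2\theta L\sqrt{n})^n.
		\end{align*}
		The theorem follows from \eqref{eq:mean}.
	\end{proof}
\end{theorem}

\begin{remark}
	For $n=1$, Theorem~\ref{thm:upper} bounds the cumulative regret $Tr_T$ by $4L$. This is out of reach of the analysis in \cite{gg22}, which bounds $Tr_T$ by a multiple of $L\sum_t\rho(B_t)$. Indeed, on a constant function the algorithm splits the intervals level by level, and $\sum_t\rho(B_t)=k/2$ at $T=2^k-1$.
\end{remark}

\begin{remark}
	For the Piyavskii--Shubert algorithm, \cite{ozaki} obtains the constants $2$ for $n=1$ and $3$ for $n\geq2$. Ours are $4$ and at most $2\sqrt2$, respectively. The proof in \cite{ozaki} starts from $\Delta_i+\Delta_j\leq3L\norm{x_i-x_j}$ for $i\neq j$, which fails for the bisection algorithm in high dimension. For example, $f(x)=L\norm{x}$ gives $\Delta_1\geq L\sqrt{n}/2$, whereas $\norm{x_1-x_2}<1/2$. A packing proof of Theorem~\ref{thm:upper} would thus need a different separation estimate for the centers (compare Assumption~3 in the arXiv version of \cite{bachoc}). Lemma~\ref{lem:own} needs none.
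\end{remark}

\begin{theorem}\label{thm:lower}
	For all $n,T\geq1$ and every algorithm, there is an $L$-Lipschitz function on $\Omega$ for which
	\begin{align*}
		r_T\geq\frac{1}{2e}L\sqrt{n}\,T^{-\frac1n}.
	\end{align*}
	Hence Theorem~\ref{thm:upper} is minimax optimal up to the absolute factor $8e$.
	\begin{proof}
		Let $x_1,\dots,x_T$ be the queries made on the zero function, and define
		\begin{align*}
			f(x)=-L\min_{t\leq T}\norm{x-x_t},\qquad
			\epsilon=\max_{x\in\Omega}\min_{t\leq T}\norm{x-x_t}.
		\end{align*}
		The function $f$ is $L$-Lipschitz and vanishes at every $x_t$. The algorithm therefore makes the same queries on $f$, and $r_T=L\epsilon$.

		By the Cauchy--Schwarz inequality, a Euclidean ball of radius $\epsilon$ lies in an $\ell_1$-ball of radius $\epsilon\sqrt{n}$. Since $e^n\geq n^n/n!$, the latter has volume
		\begin{align}
			\frac{(2\epsilon\sqrt{n})^n}{n!}\leq\Big(\frac{2e\epsilon}{\sqrt{n}}\Big)^n.\label{eq:ball}
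		\end{align}
		The $T$ closed balls of radius $\epsilon$ around the queries cover $\Omega$. Thus $1\leq T(2e\epsilon/\sqrt{n})^n$, i.e., $\epsilon\geq\sqrt{n}\,T^{-\frac1n}/(2e)$.
	\end{proof}
\end{theorem}

\begin{remark}
	Randomization does not change the order. Following \cite{malherbe,ozaki}, draw $y$ uniformly from $\Omega$ and let $f_y(x)=L\min\{0,\norm{x-y}-\epsilon\}$, now with $\epsilon=\sqrt{n}(2T)^{-\frac1n}/(2e)$. Fix the random seed of the algorithm. By \eqref{eq:ball}, with probability at least $1/2$ the point $y$ is farther than $\epsilon$ from all $T$ queries made on the zero function, and then $r_T=L\epsilon$ on $f_y$. Averaging over the seed, some fixed $y$ gives $\mathbb{E}[r_T]\geq L\epsilon/2\geq L\sqrt{n}\,T^{-\frac1n}/(8e)$.
\end{remark}

\begin{thebibliography}{13}

\bibitem{piyavskii}
S.~Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~12, no.~4, pp.~57--67, 1972.

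\bibitem{shubert}
B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM Journal on Numerical Analysis}, vol.~9, no.~3, pp.~379--388, 1972.

\bibitem{perevozchikov}
A.~G. Perevozchikov, ``The complexity of the computation of the global extremum in a class of multi-extremum problems,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~30, no.~2, pp.~28--33, 1990.

\bibitem{munos}
R.~Munos, ``Optimistic optimization of a deterministic function without the knowledge of its smoothness,'' in \emph{Advances in Neural Information Processing Systems}, 2011, pp.~783--791.

\bibitem{sukharev}
A.~G. Sukharev, ``Optimal strategies of the search for an extremum,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~11, no.~4, pp.~119--137, 1971.

\bibitem{malherbe}
C.~Malherbe and N.~Vayatis, ``Global optimization of Lipschitz functions,'' in \emph{International Conference on Machine Learning}, 2017, pp.~2314--2323.

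\bibitem{bouttier}
C.~Bouttier, T.~Cesari, M.~Ducoffe, and S.~Gerchinovitz, ``Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization,'' arXiv:2002.02390, 2020.

\bibitem{bachoc}
F.~Bachoc, T.~Cesari, and S.~Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' in \emph{Advances in Neural Information Processing Systems}, 2021; arXiv:2102.01977.

\bibitem{gg21}
K.~Gokcesu and H.~Gokcesu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm and its variants for global optimization,'' arXiv:2108.10859, 2021.

\bibitem{gg22a}
K.~Gokcesu and H.~Gokcesu, ``Low regret binary sampling method for efficient global optimization of univariate functions,'' arXiv:2201.07164, 2022.

\bibitem{gg22}
K.~Gokcesu and H.~Gokcesu, ``Efficient minimax optimal global optimization of Lipschitz continuous multivariate functions,'' arXiv:2206.02383, 2022.

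\bibitem{gg23}
K.~Gokcesu and H.~Gokcesu, ``Efficient Lipschitzian global optimization of H\"older continuous multivariate functions,'' arXiv:2303.14293, 2023.

\bibitem{ozaki}
Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.

\end{thebibliography}
\end{document}
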